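# An area law for quantum functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A classically controlled quantum process defines a function from its controls to a measured expectation value. We study which properties of the process make this function a matrix product state (MPS) of small bond dimension. For independent controls and mean-square error, we show that the answer is the number of observables in which the system remembers its past controls above shot noise. Twice this number is a sufficient bond dimension, for any number of qubits and any number of steps. For every process, a matching lower bound holds for a suitable read-out. As consequences, all fidelity landscapes and all infinite-temperature two-point functions have bond dimension $O(1/\varepsilon^2)$ at error $\varepsilon$, although they can be hard to simulate. At finite temperature, the bond dimension of a closed system is bounded in terms of the dissipated work alone. For open systems, bounded Rényi information gives an area law from order two upwards, and at no smaller order. These representations can be learned from single shots, in time polynomial in the bond dimension and the number of controls.

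## I. Introduction

Tensor networks are useful in many-body physics because physical assumptions, such as locality and a gap, imply that they work. Shin, Sweke and Eisert [1] recently proposed applying them to *quantum functions*, the maps from the classical controls of a quantum process to a measured expectation value. They write such a function as a coefficient tensor contracted with local function dictionaries, and they learn this tensor as an MPS by function tensor cross interpolation (FTCI). Their motivation is that the function may be simple even when the dynamics is hard to simulate.

This programme so far lacks a counterpart of the area law. The sufficient condition proved in Ref. [1] concerns a single encoding layer, and it assumes that the evolved observable is concentrated on few Pauli strings. Finding physical families of processes with provably small bond dimension is left there as an open problem. We therefore ask:

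<p align="center"><i>Which physical quantity determines the bond dimension of a quantum function?</i></p>

We show that it is the part of the system's memory that can be resolved in one shot. A system may explore an exponentially large space of operators, but the size of the final observable limits how much weight all the faint directions can carry together. This limit is shared among all time steps, so truncation errors do not accumulate along the chain.

In Section II we define the *memory spectrum* of a process and show that it bounds the bond dimension from both sides. In Section III we give a learning algorithm that attains the upper bound from single shots. Section IV derives the following bounds, for observables of norm at most one and root-mean-square error $\varepsilon$.

| Process | Sufficient bond dimension |
|---|---|
| State or gate fidelity, any unital dynamics | $1/\varepsilon^2$ |
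| $\kappa$ clean qubits and any infinite-temperature environment | $2^\kappa/\varepsilon^2$ |
| Any open system holding at most $I_2$ bits of Rényi-2 information on its controls | $2^{I_2}/\varepsilon^2$ |
| Closed system driven out of a Gibbs state | $\exp O\big((1+\beta\langle W_{\rm diss}\rangle)/\varepsilon^2\big)$ |

No entry depends otherwise on the system size, the number of controls, the geometry or the gates. Section V compares these results with earlier work, and Section VI shows that they are tight and that their assumptions are needed. The longer proofs are in the appendices.

## II. Quantum functions and their memory spectrum

**Definition 1 (Quantum function with independent controls).** Let $x_1,\dots,x_L$ be independent random controls with arbitrary distributions. Let $\Phi_k(x_k)$ be channels between finite-dimensional systems, $\rho$ an initial state and $O$ an observable. We set

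$$\rho_k(x_{\le k})=\Phi_k(x_k)\circ\cdots\circ\Phi_1(x_1)[\rho],\qquad f(x)=\operatorname{Tr}[\rho_L(x)\,O].$$

This includes the function that FTCI queries in Ref. [1], where every encoding gate receives its own angle. It also includes random gate sequences, variational circuits with independent parameters, and piecewise-constant pulses drawn from a box around any reference pulse. A single $x_k$ may be a vector that is used many times within step $k$.

We write $\|g\|^2=\mathbb E\,g(x)^2$. The *dictionary space* $\mathcal V_k$ is a finite-dimensional space of real square-integrable functions of $x_k$ that contains all functions $\operatorname{Tr}[Y\Phi_k(x_k)[X]]$ with $X,Y$ Hermitian. For a Pauli rotation it is spanned by $1,\cos x_k,\sin x_k$. An MPS of bond dimension $\chi$ is a scalar function

$$g(x)=M_1(x_1)M_2(x_2)\cdots M_L(x_L),$$

where $M_k$ has size at most $\chi\times\chi$ and entries in $\mathcal V_k$. Equivalently, the coefficient tensor of $g$ is an MPS. We denote by $e_\chi(f)$ the infimum of $\|f-g\|^2$ over such $g$.

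### A. The memory spectrum

A *reference* is a sequence of positive semidefinite operators $\sigma_0,\dots,\sigma_L$ with

$$\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma_0,\qquad \mathbb E\,\Phi_k(x_k)[\sigma_{k-1}]\le\sigma_k. \tag{1}$$

The average states $\bar\rho_k=\mathbb E\rho_k$ always form a reference, which we call canonical. For unital channels one may also take $\sigma_k=\mathbb 1$.

**Definition 2 (Memory spectrum).** The memory spectrum $\lambda^{(k)}_1\ge\lambda^{(k)}_2\ge\cdots$ at time $k$ consists of the generalized eigenvalues, padded with zeros, of the Rayleigh quotient

$$\frac{\mathbb E\,(\operatorname{Tr}[\rho_k(x_{\le k})Y])^2}{\operatorname{Tr}[\sigma_kY^2]}$$

on Hermitian operators $Y$, modulo those with vanishing denominator. We write

$$h^{(k)}_m=m\Big/\sum_{a=1}^m\frac1{\lambda^{(k)}_a}$$

for the harmonic mean of the first $m$ values, with $h_m^{(k)}=0$ if $\lambda^{(k)}_m=0$.

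For the canonical reference the quotient lies in $[0,1]$. It is the fraction of the second moment of a single measurement of $Y$ that is explained by the past controls. For a fixed measurement, the corresponding eigenfunctions are the eigentasks of Hu *et al.* [2]. The quotient is also a variant of quantum maximal correlation [3].

### B. The area law

**Theorem 1 (The memory spectrum determines the bond dimension).** *Fix a process and a reference, and let $\chi\ge1$.*

*(i) For every observable $O$, with $V=\operatorname{Tr}[\sigma_LO^2]$,*

$$e_\chi(f)\le V\max_{1\le k<L}h^{(k)}_{\chi+1}. \tag{2}$$

*(ii) For every $k$, one can stop the process at time $k$ and let one further independent control select the measurement, so that the resulting quantum function $f'$ has $V=1$ and*

$$e_\chi(f')\ge\tfrac12\,h^{(k)}_{2\chi}.$$

The proof is given in Appendix A. We make three remarks.

1. **Counting resolvable observables.** For the canonical reference, let $\mathcal N(\eta)$ be the largest number of eigenvalues above $\eta$ at any one time. Let $\chi(\varepsilon)$ be the least bond dimension that gives error $\varepsilon<1$ for all stopping times and all read-outs with $V\le1$. Since $\lambda_m\le h_m$ and $h_{2m+1}\le2\lambda_{m+1}$, the theorem gives
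$$\tfrac12\,\mathcal N(2\varepsilon^2)\le\chi(\varepsilon)\le2\,\mathcal N(\varepsilon^2/2).$$

2. **No dependence on length.** Equation (2) bounds the error of the whole function by a *maximum* over cuts. The usual truncation bound [4] is a sum over cuts.

3. **Scope of the converse.** Part (ii) concerns the worst read-out, normalized by its second moment. A particular observable may give a simpler function. Lower bounds with $\|O\|_\infty\le1$ are given in Section VI.

Because the harmonic mean is at most the arithmetic mean, Eq. (2) implies

$$e_\chi(f)\le\frac{V}{\chi+1}\max_k\sum_{a\le\chi+1}\lambda_a^{(k)}. \tag{3}$$

## III. Learning quantum functions from single shots

The MPS in Theorem 1 is built from $f$ alone, by one sweep from the last control to the first. The learner needs the distributions of the controls and the dictionaries. It does not need the channels, the reference or the memory spectrum.

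### A. The algorithm

Let $b_k(x_k)\in\mathbb R^q$ list an orthonormal basis of $\mathcal V_k$, padded with zeros to a common length $q\ge2$. Set $w_L=(1,0,\dots,0)^\top\in\mathbb R^\chi$. Once $w_{k+1}$ has been constructed, define

$$z_k(x_{>k})=b_{k+1}\otimes w_{k+1},\qquad F_k(x_{\le k})=\mathbb E_{x_{>k}}[z_kf],\qquad G_k=\mathbb E[F_kF_k^\top].$$

**Algorithm 1 (Backward sweep).** For $k=L-1,\dots,1$:

1. Draw a past $x_{\le k}$ and two independent futures $y,y'$. Run the process once at $(x_{\le k},y)$ and once at $(x_{\le k},y')$, obtaining outcomes $o,o'$. Average $oo'z_k(y)z_k(y')^\top$ over $N$ repetitions. Let $\widehat G_k$ be the positive semidefinite matrix nearest to this average in Frobenius norm.
2. Let $g_1\ge g_2\ge\cdots$ and $v_1,v_2,\dots$ be the eigenvalues and orthonormal eigenvectors of $\widehat G_k$. Put $t_k=g_{\chi+1}$.
3. Let $B_k$ have rows $\sqrt{1-t_k/g_a}\;v_a^\top$ for $a\le\chi$, where $0/0=0$. Set $w_k=B_kz_k$.

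Finally, estimate $c=\mathbb E[z_0f]$ by the average $\hat c$ of $o\,z_0(x)$ over $N$ fresh shots at random $x$. Output $\hat f=\hat c^\top z_0$.

The output is an MPS of bond dimension $\chi$. The shrinkage in step 3 is that of Frequent Directions [5], which was used for MPS compression in Ref. [6]. The paired queries in step 1 follow Goldreich–Levin and Kushilevitz–Mansour [7].

### B. Error analysis

**Theorem 2 (Learning guarantee).** *Let $\|O\|_\infty\le1$. Algorithm 1 uses fewer than $2LN$ shots, at settings that can be drawn in advance, and $\operatorname{poly}(L,q,\chi,N)$ arithmetic operations and eigendecompositions. For every reference, its expected error satisfies*

$$\mathbb E\|f-\hat f\|^2\le V\max_{1\le k<L}h^{(k)}_{\chi+1}+\frac{L(\chi+2)(q\chi)^{3/2}}{\sqrt N}. \tag{4}$$

*The first term may be replaced by the right-hand side of Eq. (6), (7) or (8), or by twice that of Eq. (5).*

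The proof is in Appendix B. The statistical term is at most $\varepsilon^2$ after $O(L^3q^3\chi^5/\varepsilon^4)$ shots. We have not optimized these exponents. The bound contains no condition number and no Hilbert-space dimension.

## IV. Physical conditions for an area law

We now bound the error by quantities that can be controlled without solving the dynamics.

### A. Stored information

For $\alpha>1$, measure the information that the system holds about its controls by

$$M_\alpha=\max_k\,\mathbb E\operatorname{Tr}\Big[\big(\bar\rho_k^{\frac{1-\alpha}{2\alpha}}\rho_k\,\bar\rho_k^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big],\qquad I_\alpha=\frac{\log_2M_\alpha}{\alpha-1},$$

with inverses taken on the support. This is a sandwiched Rényi mutual information, maximized over time. It is nondecreasing in $\alpha$ and tends to the largest Holevo information as $\alpha\to1$. Information that has been erased does not count.

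**Theorem 3 (Information bounds the bond dimension).** *For arbitrary channels, $\|O\|_\infty\le1$ and $1<\alpha\le2$,*

$$e_\chi(f)\le L^{2-\alpha}\left(\frac{2^{I_\alpha}}{\chi+1}\right)^{\alpha-1}. \tag{5}$$

The proof is in Appendix C. Section VI shows that the resulting power of $L$ in the bond dimension is optimal. Thus $\alpha=2$ is exactly the threshold for an area law.

**Corollary 1 (Systems near equilibrium).** *Suppose that there are states $\gamma_k$ with $\rho_k(x_{\le k})\le K\gamma_k$ for all $k$ and $x$. Then $e_\chi(f)\le K/(\chi+1)$ whenever $\|O\|_\infty\le1$.*

*Proof.* We have $\mathbb E\operatorname{Tr}[\rho_k\bar\rho_k^{-1/2}\rho_k\bar\rho_k^{-1/2}]\le K\operatorname{Tr}[\gamma_k\bar\rho_k^{-1/2}\bar\rho_k\bar\rho_k^{-1/2}]\le K$. Apply Eq. (5) with $\alpha=2$. ∎

The hypothesis holds in the following situations.

1. **Infinite-temperature environments.** Take $\kappa$ qubits in any state and any number of maximally mixed qubits, evolving under arbitrary unital channels. Then $K=2^\kappa$, and each reset of a qubit costs at most another factor of two. The one-clean-qubit model [8] has $K=2$. So does every correlator $2^{-n}\operatorname{Tr}[OU(x)AU(x)^\dagger]$ of traceless observables of norm at most one, by taking $\rho=(\mathbb 1+A)/2^n$.

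2. **Thermal operations.** A small system with Gibbs state $\gamma_S$ starts in any state next to a thermal bath of any size. The controlled channels preserve the joint Gibbs state $\gamma_S\otimes\gamma_B$. Then $K=\|\gamma_S^{-1}\|_\infty$.

3. **Bounded free energy.** If $\gamma_k$ is a Gibbs state, the least admissible $\beta^{-1}\ln K$ is the one-shot work of formation [9]. A driven open system that keeps this work bounded obeys an area law for all times.

### B. Control landscapes

**Corollary 2 (Fidelity landscapes).** *For unital channels,*

$$e_\chi(f)\le\frac{\operatorname{Tr}[\rho^2]\operatorname{Tr}[O^2]}{\chi+1}. \tag{6}$$

*In particular, $e_\chi(f)\le1/(\chi+1)$ for every $f(x)=|\langle\phi|U_L(x_L)\cdots U_1(x_1)|\psi\rangle|^2$.*

*Proof.* Take $\sigma_k=\mathbb 1$. Summing over a Hilbert–Schmidt orthonormal basis gives $\sum_a\lambda_a^{(k)}=\mathbb E\operatorname{Tr}[\rho_k^2]$. Unital channels do not increase the purity, so Eq. (3) gives the claim. ∎

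Gate fidelities are included, by acting on half of a maximally entangled state. The corollary thus covers the standard objectives of quantum optimal control and variational compiling.

It also bears on the proposed link between absence of barren plateaus and classical surrogates [10]. If a fidelity landscape has inverse-polynomial variance under a product distribution, Theorem 2 learns it to a small fraction of that variance in polynomial time. This holds for any circuit with dictionaries of polynomial size.

### C. Dissipated work

For closed systems it is enough to compare the beginning of the process with its end. Let the channels be unital, with composition $\Phi_x$. Let $\rho=\sum_ip_i|i\rangle\langle i|$, and fix any state $\gamma'=\sum_jp'_j|j'\rangle\langle j'|$. Draw $x$, and then draw $(i,j)$ with probability $p_iT_{ij}(x)$, where $T_{ij}(x)=\langle j'|\Phi_x[|i\rangle\langle i|]|j'\rangle$. The stochastic entropy production is

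$$\xi=\ln(p_i/p'_j).$$

If $\rho$ and $\gamma'$ are the Gibbs states of the initial and final Hamiltonians, then $\xi=\beta(W-\Delta F)=\beta W_{\rm diss}$. Here $W$ is the work defined by two energy measurements.

**Theorem 4 (Dissipation bounds the bond dimension).** *For unital channels, $\|O\|_\infty\le1$ and every real $s$,*

$$e_\chi(f)\le\left(\sqrt{\Pr[\xi>s]}+\sqrt{\frac{2e^s}{\chi+1}}\right)^2. \tag{7}$$

*Consequently $e_\chi(f)\le\varepsilon^2$ once $\chi+1\ge8\varepsilon^{-2}\exp[4(1+\mathbb E\xi)/\varepsilon^2]$.*

The proof is in Appendix D. Polynomial bond dimension therefore suffices whenever the dissipated work is $O(\beta^{-1}\log L)$ outside an event of probability $\varepsilon^2/4$. The system may be driven arbitrarily far from equilibrium in between.

Choosing $\gamma'=\bar\rho_L$ instead gives $\mathbb E\xi=S(\bar\rho_L)-S(\rho)$, with $S$ the von Neumann entropy in nats. For unitary controls this is the Holevo information at the final time.

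### D. Models with extensive information

The spectral bound remains useful when the stored information is extensive. Consider the encoding of Ref. [1], Sec. II C, with uniform angles, so that step $k\le n$ adds a qubit in the state $(\mathbb 1+\cos x_k\,X+\sin x_k\,Y)/2$. Let it be followed by any unital circuit with any number of independent trainable parameters.

**Corollary 3 (Data and trainable parameters jointly).** *For such a model, $\|O\|_\infty\le1$ and every integer $m\ge0$,*

$$e_\chi(f)\le2^{-m-1}+\frac{(n+1)^m}{\chi+1}. \tag{8}$$

*Proof.* The average states are maximally mixed, so Pauli strings are orthonormal. Let $\mathcal T_k$ be the positive operator that represents the numerator in Definition 2. For $k\le n$ it is diagonal. Its eigenvalue is $2^{-j}$ on strings with $j$ factors $X$ or $Y$ and no $Z$, and zero on the others.

As in Ref. [11], split it at weight $m$. The low part has trace at most $\sum_{j\le m}\binom nj\le(n+1)^m$, and the high part has norm at most $2^{-m-1}$. For $k>n$ we have $\mathcal T_k=\mathbb E[\Phi_k\mathcal T_{k-1}\Phi_k^\dagger]$. Unital channels are Hilbert–Schmidt contractions, so both bounds persist. Equation (3) gives the claim. ∎

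## V. Comparison to existing methods

### A. MPS approximability and low-rank matrices

The classic approximability results [4, 12] assume bounds on the Schmidt spectrum of the tensor itself and yield a bond dimension that grows with $L$. Our hypotheses concern the physical process.

At a single cut, Corollary 2 is a familiar fact from communication complexity: a matrix of inner products of unit vectors has small normalized trace norm and is therefore close to low rank [13]. Summing that estimate over cuts gives $\chi=O(L/\varepsilon^2)$. A classical relative of a fidelity landscape is an unbounded-width permutation branching program with one accepting vertex [14].

The closest technical precedent is the work of Cedillo Vayson de Pradenne and Cotler [6]. They use singular-value shrinkage to compress a vector almost as well as the best MPS of a smaller bond dimension, with no loss in the length. That guarantee does not say when a good MPS exists. We add a second telescoping quantity, the size of the Heisenberg-evolved observable, and relate it to the discarded weight through the memory spectrum.

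### B. Classical surrogates

Fourier surrogates [15] and Taylor or Pauli-path surrogates [16] keep a limited number of basis functions. Our families need not be sparse. Already the one-spin correlator $\cos(x_1+\dots+x_L)$ has $2^{L-1}$ coefficients of equal size in the trigonometric dictionary.

The noise analysis of FTCI rests on cross-approximation bounds [17], which depend on the conditioning of the pivots and can be quasi-polynomial. Theorem 2 has neither limitation. Algorithm 1 is closer to sequential principal component methods [18] than to interpolation.

### C. Classical simulation

Influence matrices also represent dynamics as an MPS in time. Their entanglement can grow linearly in chaotic circuits [19], while low-rank structure has been found in the reduced transition matrices relevant to particular correlators [20]. Our bounds need no lattice structure, but they are not simulation algorithms. Corollary 2 includes BQP-hard fidelities, so one should not expect to obtain the MPS without quantum data.

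## VI. Tightness and limitations

We use repeatedly that $e_\chi(f)$ is at least the sum of the squared Schmidt coefficients of $f$ beyond the first $\chi$, across any cut. Controls are uniform unless stated otherwise, and inner products of bit strings are taken modulo two.

### A. The dependence on $K$ and $\varepsilon$

Shift a register with $2\chi$ levels by $x_1$ and then by $-x_2$. The return probability is $\delta_{x_1x_2}$, for which $e_\chi=1/(4\chi)$. Thus Corollary 2 is tight up to a factor of four.

For Corollary 1, take $\kappa\ge1$ clean qubits and $r$ mixed qubits holding a random string $z$. The control $x_1=(a,i)$ writes $a$ into $\kappa-1$ clean qubits and adds $i\cdot z$ to the last one. The control $x_2=(b,j)$ adds $a\cdot b+j\cdot z$ to that qubit. Measuring it gives

$$f=(-1)^{a\cdot b}\,\delta_{ij}.$$

This function has squared norm $2^{-r}$ and $2^{\kappa-1+r}$ equal Schmidt coefficients. When $\chi$ is half their number, $e_\chi=2^\kappa/(8\chi)$.

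### B. The Rényi threshold and the work bound

**Proposition 1 (No area law below order two).** *For each $1<\alpha<2$ there are processes with $M_\alpha\le4$ and $\|O\|_\infty=1$ for which $e_\chi\le1/3$ requires $\chi=\Omega(L^{(2-\alpha)/(\alpha-1)})$. There are also processes whose Holevo information never exceeds three bits and for which it requires $\chi>2^{L/2-1}$.*

*Proof.* The process is classical and has $J=L/2$ rounds. In each round the first control is blank with probability $1-p$, and otherwise it is a uniform string $a\in\{0,1\}^r$. It is stored in a register. The second control $b\in\{0,1\}^r$ adds $a\cdot b$ to an output bit, unless the register is blank, and then clears the register. We measure the sign given by the output bit.

Then $f=\varphi^{\otimes J}$, where $\varphi$ is a unit vector on two sites. Its squared Schmidt coefficients are $1-p+p2^{-r}$ and $2^r-1$ copies of $p2^{-r}$.

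Let $g$ be an MPS with $\chi\le2^{r-1}$. Its first site is supported on at most $\chi$ dimensions. Contracting its first two sites with $\varphi$ therefore multiplies its squared norm by at most $1-p/2$, and leaves an MPS of bond dimension at most $\chi$. By induction, $\langle f,g\rangle^2\le(1-p/2)^J\|g\|^2$, so

$$e_\chi(f)\ge1-(1-p/2)^J. \tag{9}$$

For $p=1/J$ this exceeds $1/3$.

The memory is a deterministic function of the controls. If $P$ is its distribution at a given time, the expectation defining $M_\alpha$ equals

$$\sum_yP(y)^{2-\alpha}\le2\big(1+p^{2-\alpha}2^{r(\alpha-1)}\big).$$

Take the largest $r$ with $2^r\le J^{(2-\alpha)/(\alpha-1)}$. For the second claim, the entropy of the memory is at most $2+pr$ bits, and we take $r=J$. ∎

A single round needs no clearing and can be run unitarily from a pure state. With $p=4\varepsilon^2\le1$, its final entropy is at most $2+4\varepsilon^2r$ bits, while Eq. (9) forces $\chi>2^{r-1}$ for error $\varepsilon$. Hence the exponent $\mathbb E\xi/\varepsilon^2$ in Theorem 4 is optimal up to a constant.

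### C. Repeated controls and time ordering

Write $a,b\in\{0,1\}^n$ into a register, add $a\cdot b$ to a further qubit with fixed gates, and erase $b$ and then $a$ by applying the same controls again. The return probability is $[1+(-1)^{a\cdot b}]/2$. Across the cut between $a$ and $b$ it needs rank $\Omega(2^n)$ at small constant error. Using each control twice thus already breaks Corollary 2.

The same example excludes a worst-case version. Treat the second uses as new controls $b',a'$. An MPS that is uniformly accurate in $(a,b,b',a')$ would restrict, on $a'=a$ and $b'=b$, to an accurate matrix of rank at most $\chi^2$.

Time ordering is also needed. CNOT gates switched by $a$ can evolve $X_{n+1}$ forwards into $X_{n+1}X^a$. Later CNOT gates switched by $b$ can evolve $Z_{n+2}$ backwards into $Z_{n+2}Z^b$. The infinite-temperature out-of-time-order correlator of the two operators is then $(-1)^{a\cdot b}$. Such correlators can therefore require exponential bond dimension, while two-point functions of the same dynamics never do.

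## VII. Discussion and outlook

For independent controls, the bond dimension needed to represent all read-outs of a process is the number of observables that resolve its past in one shot, up to constant factors in that number and in the error. Purity, free energy and dissipated work bound the bond dimension without reference to how complex the dynamics is. This supplies physical families of the kind sought in Ref. [1], together with a learning guarantee under shot noise.

The main case left open is that of parameters reused throughout the evolution, such as the static couplings in the Hamiltonian example of Ref. [1]. Section VI C shows that an area law there needs further assumptions, and spatial locality is a natural candidate. It also remains to find the optimal number of shots, and to decide whether the pivoting rules used in cross interpolation attain the bounds proved here.

## Appendix A: Proof of Theorem 1

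### 1. Linear models

A *linear model* for $f$ consists of finite-dimensional real Hilbert spaces $H_0,\dots,H_L$, a linear functional $\ell$ on $H_0$, a vector $O\in H_L$, and linear maps $A_k(x_k):H_k\to H_{k-1}$, such that

$$f=\ell(A_1\cdots A_LO),\qquad \mathbb E\|A_k(x_k)Y\|^2\le\|Y\|^2\quad\text{for all }Y\in H_k. \tag{A1}$$

Define $S_kY=\ell(A_1\cdots A_kY)$, which is a function of $x_{\le k}$. The spectrum $\lambda^{(k)}$ of the model consists of the squared singular values of $S_k$, and $V=\|O\|^2$.

A process with a reference gives such a model. Let $H_k$ be the Hermitian operators with $\|Y\|^2=\operatorname{Tr}[\sigma_kY^2]$, modulo null vectors. Take $A_k=\Phi_k^\dagger$ and $\ell(Y)=\operatorname{Tr}[\rho Y]$. Kadison's inequality, $\Phi^\dagger[Y]^2\le\Phi^\dagger[Y^2]$, and Eq. (1) give

$$\mathbb E\operatorname{Tr}\big[\sigma_{k-1}\Phi_k^\dagger[Y]^2\big]\le\operatorname{Tr}\big[\mathbb E\Phi_k[\sigma_{k-1}]\,Y^2\big]\le\operatorname{Tr}[\sigma_kY^2].$$

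This proves (A1), and it shows that $A_k$ is almost surely well defined on the quotient. The support condition in Eq. (1) does the same for $\ell$. The spectrum of this model is the memory spectrum.

### 2. Analysis of the sweep

**Lemma 1.** *Let $f\in\bigotimes_k\mathcal V_k$. Run steps 2 and 3 of Algorithm 1 with arbitrary positive semidefinite matrices $\widehat G_k$, and let $\delta_k=\|\widehat G_k-G_k\|_1$. For every linear model of $f$,*

$$\|f-c^\top z_0\|^2\le V\max_{1\le k<L}h^{(k)}_{\chi+1}+(\chi+2)\sum_{k=1}^{L-1}\delta_k.$$

*Proof.* Put $R_k=\mathbb 1-B_k^\top B_k$, so that $0\le R_k\le\mathbb 1$, and let $d_k=\operatorname{Tr}[R_kG_k]$. Since every $B_k$ is a contraction, independence and induction give $\mathbb E[z_kz_k^\top]\le\mathbb 1$.

*Step 1: the error is at most the discarded weight.* We have $F_{k-1}=\mathbb E_{x_k}[b_k\otimes B_kF_k]$. As functions of $x_k$, the entries of $F_k$ lie in $\mathcal V_k$. Parseval's identity therefore gives

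$$\mathbb E|F_{k-1}|^2=\mathbb E|B_kF_k|^2=\mathbb E|F_k|^2-d_k.$$

Moreover $\mathbb E|F_{L-1}|^2=\|f\|^2$ and $F_0=c$. Hence

$$\|f-c^\top z_0\|^2=\|f\|^2-2|c|^2+c^\top\mathbb E[z_0z_0^\top]c\le\|f\|^2-|c|^2=\sum_{k=1}^{L-1}d_k. \tag{A2}$$

*Step 2: the discarded observables have total squared norm at most $V$.* Let $O_k=A_{k+1}\cdots A_LO$, a function of $x_{>k}$ with values in $H_k$. Define the following lists of vectors in $H_k$:

$$\mathbf Z_k=\mathbb E[z_kO_k],\qquad\mathbf W_k=B_k\mathbf Z_k,\qquad\mathbf Y_k=R_k^{1/2}\mathbf Z_k.$$

Also set $\mathbf W_L=(O,0,\dots,0)$. The squared norm of a list is the sum of the squared norms of its entries. Then

$$\omega_k:=\|\mathbf Y_k\|^2=\|\mathbf Z_k\|^2-\|\mathbf W_k\|^2.$$

By independence, $\mathbf Z_k=\mathbb E[b_{k+1}\otimes A_{k+1}\mathbf W_{k+1}]$. Bessel's inequality and (A1) give

$$\|\mathbf Z_k\|^2\le\mathbb E\|A_{k+1}\mathbf W_{k+1}\|^2\le\|\mathbf W_{k+1}\|^2.$$

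The sum over $k$ telescopes, and

$$\sum_{k=1}^{L-1}\omega_k\le\|\mathbf W_L\|^2=V. \tag{A3}$$

*Step 3: comparing the two at one cut.* Fix $k$ and drop it from the notation. Since $f=SO_k$, the list of discarded functions $u=R^{1/2}F$ satisfies $u_i=SY_i$. Its Gram matrix is $\Gamma=R^{1/2}GR^{1/2}$, which has trace $d$.

The matrix $\widehat\Gamma=R^{1/2}\widehat GR^{1/2}$ has eigenvalues $\min(g_a,t)$, so its largest $\chi+1$ eigenvalues all equal $t$. Its trace $\hat d$ thus satisfies $\hat d\ge(\chi+1)t$. Also $\|\Gamma-\widehat\Gamma\|_1\le\delta$.

For $\lambda_a>0$, let $E_a\in H_k$ and $\psi_a$ be orthonormal singular vectors with $SE_a=\sqrt{\lambda_a}\psi_a$. Put

$$s_a=\sum_i\langle\psi_a,u_i\rangle^2=\lambda_a\sum_i\langle E_a,Y_i\rangle^2.$$

Bessel's inequality gives $\sum_as_a/\lambda_a\le\omega$.

The tail $\tau_j=\sum_{a>j}s_a$ is the total squared distance of the $u_i$ from a subspace of dimension at most $j$. By the Eckart–Young theorem, it is at least the sum of the eigenvalues of $\Gamma$ beyond the first $j$. That sum is the minimum of $\operatorname{Tr}[P\Gamma]$ over projectors $P$ of corank $j$, so it is 1-Lipschitz in trace norm. For $0\le j\le\chi$ we obtain

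$$\tau_j\ge\hat d-jt-\delta\ge\Big(1-\frac j{\chi+1}\Big)\hat d-\delta\ge\Big(1-\frac j{\chi+1}\Big)d',$$

where $d'=d-(\chi+2)\delta$.

If $\lambda_{\chi+1}=0$, then $\tau_\chi=0$ and hence $d'\le0$. Otherwise, summation by parts with the convention $1/\lambda_0=0$ gives

$$\omega\ge\sum_a\frac{s_a}{\lambda_{\min(a,\chi+1)}}=\sum_{j=0}^{\chi}\Big(\frac1{\lambda_{j+1}}-\frac1{\lambda_j}\Big)\tau_j\ge\frac{d'}{\chi+1}\sum_{a=1}^{\chi+1}\frac1{\lambda_a}.$$

In both cases $d_k\le h^{(k)}_{\chi+1}\omega_k+(\chi+2)\delta_k$. Summing over $k$ and using (A2) and (A3) proves the lemma. ∎

### 3. Conclusion of the proof

Part (i) is Lemma 1 with $\widehat G_k=G_k$.

For part (ii), let $m=2\chi$. There is nothing to prove if $\lambda_m^{(k)}=0$. Otherwise let the new control take the value $a\in\{1,\dots,m\}$ with probability $\pi_a=h_m/(m\lambda_a)$. It appends a register in the state $|a\rangle$, and we measure $\sum_aE_a\otimes|a\rangle\langle a|$.

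The operator $\sigma_k\otimes\sum_a\pi_a|a\rangle\langle a|$ continues the reference, and it gives $V=\sum_a\pi_a=1$. The resulting function is $f'(x_{\le k},a)=\sqrt{\lambda_a}\psi_a(x_{\le k})$. Across the last cut it has $m$ squared Schmidt coefficients, each equal to $\pi_a\lambda_a=h_m/m$. Therefore $e_\chi(f')\ge(m-\chi)h_m/m=h_m/2$. ∎

## Appendix B: Proof of Theorem 2

The function $z_k$ depends only on data collected at cuts larger than $k$. Condition on those data. The two shots are independent given their settings, so $oo'z_k(y)z_k(y')^\top$ has mean $G_k$. Since $|o|,|o'|\le1$ and $\mathbb E|z_k|^2\le q\chi$, its expected squared Frobenius norm is at most $(q\chi)^2$.

Projection onto the positive semidefinite cone does not increase the Frobenius distance to $G_k$. The matrices have size $q\chi$, so

$$\mathbb E\,\delta_k\le\sqrt{q\chi}\cdot\frac{q\chi}{\sqrt N}.$$

Given $z_0$, the estimate $\hat c$ is unbiased and $\mathbb E|\hat c-c|^2\le q\chi/N$. Because $\mathbb E[z_0z_0^\top]\le\mathbb 1$,

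$$\mathbb E\|f-\hat f\|^2\le\mathbb E\|f-c^\top z_0\|^2+\frac{q\chi}N.$$

Lemma 1 now gives Eq. (4). One evaluation of $z_k$ takes $O(Lq\chi^2)$ operations, which gives the running time.

Equations (6) and (8) were obtained as upper bounds on the first term of Eq. (4). Appendices C and D establish the remaining two bounds for the sweep itself, with the same additive term $(\chi+2)\sum_k\delta_k$. ∎

## Appendix C: Proof of Theorem 3

We use the data-processing inequality for the sandwiched Rényi divergence [21]. For $\alpha>1$, if a measurement has outcome distributions $p$ on $\rho$ and $\bar p$ on $\sigma$, then

$$\sum_jp_j^\alpha\,\bar p_j^{\,1-\alpha}\le\operatorname{Tr}\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big].$$

Take the canonical reference, so that $V\le1$, and keep the notation of Step 3 above. For a past $x$, define the observable

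$$Y(x)=\sum_iu_i(x)Y_i=\mathbb E_y\big[\big(u(x)^\top R^{1/2}z_k(y)\big)\,O_k(y)\big],$$

where $O_k(y)$ is the Heisenberg-evolved observable. It has three properties.

1. $\mathbb E\operatorname{Tr}[\rho_k(x)Y(x)]=\mathbb E|u|^2=d$.
2. $\mathbb E\operatorname{Tr}[\bar\rho_kY(x)^2]=\sum_{ij}\Gamma_{ij}\langle Y_i,Y_j\rangle\le\|\Gamma\|_\infty\,\omega$.
3. $\|Y(x)\|_\infty\le1$. Indeed, $\mathbb E[z_kz_k^\top]\le\mathbb 1$ and $|f|\le1$ imply $|u(x)|\le1$. The scalar factor in $Y(x)$ therefore has $L^2$ norm at most one, and $\|O_k(y)\|_\infty\le1$.

Measure in the eigenbasis of $Y(x)$. Apply Hölder's inequality jointly over $x$ and the outcome, with exponents $\alpha$ and $\alpha'=\alpha/(\alpha-1)\ge2$. Together with data processing, this gives

$$d\le M_\alpha^{1/\alpha}\Big(\mathbb E\operatorname{Tr}\big[\bar\rho_k|Y(x)|^{\alpha'}\big]\Big)^{1/\alpha'}\le M_\alpha^{1/\alpha}\big(\|\Gamma\|_\infty\,\omega\big)^{1-1/\alpha}.$$

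For the exact sweep, $\|\Gamma\|_\infty=t\le d/(\chi+1)$. Rearranging yields

$$d_k\le M_\alpha\Big(\frac{\omega_k}{\chi+1}\Big)^{\alpha-1}.$$

By (A3) and concavity, $\sum_k\omega_k^{\alpha-1}\le L^{2-\alpha}$. Equation (A2) now proves Eq. (5).

With estimation errors, $\|\Gamma\|_\infty\le t+\delta\le[d+(\chi+2)\delta]/(\chi+1)$. So either $d\le(\chi+2)\delta$ or $\|\Gamma\|_\infty\le2d/(\chi+1)$. In both cases

$$d_k\le2M_\alpha\Big(\frac{\omega_k}{\chi+1}\Big)^{\alpha-1}+(\chi+2)\delta_k,$$

as needed for Theorem 2. ∎

## Appendix D: Proof of Theorem 4

We remove the transitions with large entropy production, in the spirit of the substate theorem [22]. We do this by changing only the final observable, so that one change serves all cuts.

*The truncated function.* For $\theta>0$, let $P_\theta$ project onto the $|i\rangle$ with $p_i>\theta$. Let $Q_\theta$ project onto the $|j'\rangle$ with $e^sp'_j\le\theta$. Then

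$$\int_0^\infty P_\theta\,d\theta=\rho,\qquad\int_0^\infty\operatorname{Tr}[\mathbb 1-Q_\theta]\,d\theta=e^s.$$

Define

$$O_\theta=O-Q_\theta OQ_\theta,\qquad g(x)=\int_0^\infty\operatorname{Tr}\big[O_\theta\,\Phi_x[P_\theta]\big]\,d\theta.$$

Since $-Q_\theta\le Q_\theta OQ_\theta\le Q_\theta$,

$$|f(x)-g(x)|\le\int_0^\infty\operatorname{Tr}\big[Q_\theta\Phi_x[P_\theta]\big]d\theta=\sum_{ij}T_{ij}(x)\,(p_i-e^sp'_j)_+\le\Pr[\xi>s\mid x].$$

Hence $\|f-g\|^2\le\eta:=\Pr[\xi>s]$.

*A linear model for $g$.* Let every $H_k$ consist of the Hermitian-valued step functions of $\theta$ that have bounded support and jump only at the points $p_i$ and $e^sp'_j$. Use the norm $\|Y\|^2=\int\operatorname{Tr}[Y_\theta^2]\,d\theta$. Let $A_k$ apply $\Phi_k^\dagger$ for each $\theta$. By unitality and Kadison's inequality, $A_k(x_k)$ is a contraction for every $x_k$.

The functional $\ell(Y)=\int\operatorname{Tr}[P_\theta Y_\theta]\,d\theta$ has squared norm $\int\operatorname{Tr}P_\theta\,d\theta=1$. It follows that

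$$\sum_a\lambda_a^{(k)}=\mathbb E\|\ell\circ A_1\cdots A_k\|^2\le1.$$

Furthermore, $O_\theta=(\mathbb 1-Q_\theta)O+Q_\theta O(\mathbb 1-Q_\theta)$ is a sum of two Hilbert–Schmidt orthogonal terms. Each has squared norm at most $\operatorname{Tr}[\mathbb 1-Q_\theta]$. The final vector $(O_\theta)_\theta$ therefore has squared norm at most $2e^s$.

*A linear model for $f$.* Fix $\nu>0$. Replace $H_k$ by $H_k\oplus(\mathcal V_1\otimes\cdots\otimes\mathcal V_k)$, with squared norm $\|Y\|^2+\|\varphi\|^2/\nu$. On the second summand, let $A_k(x_k)$ substitute the value $x_k$ into $\varphi$. This preserves the squared norm on average. At $k=0$ the second summand is $\mathbb R$, and we add it to $\ell$.

With final vector $\big((O_\theta)_\theta,\,f-g\big)$, this is a linear model for $f$ with $V\le2e^s+\eta/\nu$. The operator $S_kS_k^*$ has increased by $\nu$ times a projector, so each eigenvalue has grown by at most $\nu$. Thus $h^{(k)}_{\chi+1}\le\nu+1/(\chi+1)$.

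The sweep does not depend on the model, so Lemma 1 holds for all $\nu$ at once. Its first term can therefore be replaced by

$$\inf_{\nu>0}\Big(2e^s+\frac\eta\nu\Big)\Big(\nu+\frac1{\chi+1}\Big)=\left(\sqrt\eta+\sqrt{\frac{2e^s}{\chi+1}}\right)^2.$$

This proves Eq. (7).

Finally, unitality gives $\sum_iT_{ij}=1$, and hence the Jarzynski-type inequality $\mathbb Ee^{-\xi}\le1$ [23]. Since $\max(\xi,0)\le\xi+e^{-\xi}$, Markov's inequality gives $\Pr[\xi>s]\le(1+\mathbb E\xi)/s$ for $s>0$. Take $s=4(1+\mathbb E\xi)/\varepsilon^2$ and $\chi+1\ge8e^s/\varepsilon^2$. Then both square roots in Eq. (7) are at most $\varepsilon/2$. ∎
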